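# Gradient Ascent for Lexicographic Inference: A Sharp Rate and Generic Convergence to a Single Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic rule can be inferred from paired comparisons by maximizing the expected value of a randomized ordering of the $n$ attribute levels. We analyze gradient ascent on this nonconvex program, using exact gradients and a sufficiently small fixed step $\eta$. First, we show that for every instance and every starting point, the value after $k$ steps is within $(1+o(1))(n^3-n)/(12\eta k)$ of its limit. The bound holds for any objective over permutations, and its constant is the best possible function of $n$. Second, when a run converges to a rule that satisfies a strict local optimality condition, we obtain the exact constant. It depends on the rule and not on the data. Third, for almost all weights on the comparisons and almost all starting points, the run converges to a single rule. The condition on the weights cannot be dropped: on a tournament with seven alternatives, an open set of starting points leads to a saddle. The rates are asymptotic, and the limit need not be globally optimal.

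**Keywords:** lexicographic rules • randomized algorithms • Plackett–Luce model • gradient ascent • rates of convergence

## 1. Introduction

A shopper choosing a tablet may look first for a low price, then for a familiar brand, and then for a large screen. An analyst who observes the shopper's choices would like to recover this order of priorities. Finding the ordering of attribute levels that explains the most paired comparisons is the *lexicographic inference problem*.

Kohli, Boughanmi, and Kohli (2019) replaced this discrete problem by a continuous one. They gave each level a score, added extreme value noise, sorted the levels, and maximized the expected number of comparisons explained. The two problems have the same optimal value, and they proposed using continuous methods to reach at least a local optimum.

The reformulation has an unusual feature. A deterministic rule corresponds to scores that are infinitely far apart, so an optimizer that is doing well never arrives anywhere. We ask what happens along the way. How quickly does the value settle, and does the randomized algorithm eventually commit to one rule? We study these questions for gradient ascent with a fixed step $\eta$ smaller than the reciprocal of a bound on the Hessian. We obtain the following results.

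(1) For every instance and every starting point, the value after $k$ steps is asymptotically within $(n^3-n)/(12\eta k)$ of its limit. The constant involves neither the number of comparisons nor the differences in value between rules. The result holds for every objective over permutations.

(2) We represent a lexicographic rule by a tree, and call it *stable* if a local change along any edge strictly lowers its value. Every stable rule attracts an open set of starting points. On every run that converges to it, the exact constant is the value of a quadratic program defined by the tree. With one attribute, this value is $(n^3-n)/12$, so the bound in (1) is sharp.

(3) For almost all weights on the comparisons, almost every starting point leads to a single rule. With one attribute the rule is stable, and so the worst-case rate in (1) is also the typical rate.

(4) For exceptional weights, convergence to a single rule can fail on an open set of starting points. We give an example with seven levels and unit weights.

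### 1.1. Organization of the Paper

Section 2 reviews related work. Section 3 formulates the problem and represents rules by trees. Section 4 obtains the rates of convergence, and Section 5 examines the limits. Section 6 concludes. Proofs appear in Appendix A.

## 2. Background

### 2.1. Lexicographic Inference and Randomized Orderings

Kohli and Jedidi (2007) and Yee et al. (2007) developed greedy methods for inferring lexicographic rules, and Schmitt and Martignon (2006) studied the complexity of a related problem. Kohli et al. (2019) showed that lexicographic inference generalizes the NP-hard linear ordering problem.

Their randomized ordering has the Plackett–Luce distribution. Gradient methods for expected values under this distribution have also been used for linear ordering (Santucci et al. 2020), black-box optimization (Gadetsky et al. 2020), and learning to rank (Oosterhuis 2021). Ustimenko and Prokhorenkova (2020) obtained global guarantees for smoothed ranking objectives by using Langevin dynamics. We know of no earlier rate for the value, or description of the limits, of plain gradient ascent with a general objective under this distribution.

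### 2.2. Convergence of Gradient Methods

The classical theory for analytic objectives concerns iterates with a finite limit point (Absil et al. 2005). Three other lines of work are closer to ours.

Mei et al. (2020) proved upper and lower bounds of order $1/k$ for softmax policy gradient, with constants that depend on the problem. Their single-state model is the special case of ours in which the objective depends only on the first element of the ordering.

Soudry et al. (2018) showed that, on separable data, gradient descent for logistic regression diverges logarithmically in a maximum-margin direction. Theorem 2 has the same form, for a nonconvex objective and data that need not be consistent.

Kleinberg et al. (2009) and Mehta et al. (2015) showed that multiplicative updates generically reach pure equilibria in certain games, and Lee et al. (2019) showed that gradient methods almost always avoid strict saddles. Theorem 3 follows their plan of proving that mixed limits are unstable. Here the distribution is not a product, and the saddles can lie at infinity.

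## 3. Formulation

### 3.1. The Continuous Problem

There are $t\ge1$ attributes, each with at least two levels, and $n$ levels in all. A *comparison* $r=(A,B)$ records the levels on which a preferred alternative and a rejected alternative differ. Thus $A$ and $B$ are disjoint and nonempty, and each attribute has either one level in each set or none in either. We call $A\cup B$ the *support* of $r$.

A *sequence* $s$ is an ordering of the levels. It explains $r$ if the first level of the support belongs to $A$. Give each comparison a weight $c_r\ge0$, such as the number of times it was observed. Let $N=\sum_r c_r$, and let $z(s)$ be the total weight explained by $s$. The case $t=1$ is the linear ordering problem.

Given scores $v\in\mathbb R^n$, let $u_j=v_j+\epsilon_j$, where the $\epsilon_j$ are independent with density $f(u)=\exp(-u-e^{-u})$. The randomized algorithm sorts the levels by decreasing $u_j$. Put $w_j=e^{v_j}$ and $w(M)=\sum_{j\in M}w_j$. The algorithm selects $s=(j_1,\dots,j_n)$ with probability
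$$p_v(s)=\prod_{m=1}^n \frac{w_{j_m}}{w_{j_m}+\dots+w_{j_n}},$$
and its expected value is
$$E(v)=\sum_s p_v(s)z(s)=\sum_{r=(A,B)}c_r\,\frac{w(A)}{w(A\cup B)}.$$
The first expression defines $E$ for any real function $z$ on sequences. We call such a $z$ a *general objective*.

### 3.2. Rules as Trees

Different sequences can describe the same rule, because the last level of an attribute never decides a comparison. Call that level *terminal*. The *rule tree* of $s$ is constructed in two steps.

(1) Join the nonterminal levels in a path, in the order given by $s$, and root the path at its first level.

(2) Attach each terminal level, as a leaf, to the next-to-last level of its own attribute.

When $t=1$, the rule tree is the *path of $s$*, which joins all $n$ levels in order.

Given a rooted tree on the levels, associate with each edge $l$, from parent $i$ to child $j$, the coordinates
$$y_l=v_j-v_i,\qquad x_l=e^{y_l}.$$
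Write $y=Dv$. The matrix $D$ has rank $n-1$, so $C=DD^\top$ is positive definite.

**Lemma 1.** *Consider either a general objective with the path of $s$, or a lexicographic instance with the rule tree of $s$. Then $E(v)=\varphi(x)$, where $\varphi$ is a rational function with no pole on $[0,\infty)^{n-1}$, and $\varphi(0)=z(s)$. The Hessian of $E$ is bounded on $\mathbb R^n$. For a lexicographic instance, its spectral norm is at most $0.96N$.*

Put $g_l(x)=x_l\,\partial\varphi/\partial x_l$ and $K_{lm}(x)=x_l\,\partial g_m/\partial x_l$. Then
$$\nabla E=D^\top g,\qquad \nabla^2E=D^\top KD,\qquad g_l=\sum_{j\text{ below }l}\frac{\partial E}{\partial v_j}.\tag{1}$$
These expressions extend continuously to $[0,\infty)^{n-1}$.

For a point $x^*$ of this orthant, let $Z=\{l:x^*_l=0\}$ and let $I$ be the set of remaining edges. Deleting the edges in $Z$ divides the tree into *blocks*. The rows and columns of $K(x^*)$ indexed by $Z$ vanish. Hence the limiting Hessian is
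$$H^*=D_I^\top K_{II}(x^*)D_I,\tag{2}$$
and it annihilates every vector that is constant on each block. We call $x^*$ *stationary* if $g(x^*)=0$.

### 3.3. Gradient Ascent

Let $L>0$ bound the spectral norm of $\nabla^2E$, and fix $0<\eta<1/L$. For a lexicographic instance, $\eta=1/N$ is admissible. A *run* is a sequence of iterates
$$v^{k+1}=v^k+\eta\nabla E(v^k).$$
Taylor's theorem gives $E(v^{k+1})\ge E(v^k)+\frac\eta2|\nabla E(v^k)|^2$. Since $E$ is bounded, $E(v^k)$ increases to a limit $E_\infty$, and $\nabla E(v^k)\to0$. The sum of the scores stays constant. In tree coordinates,
$$y^{k+1}=y^k+\eta\,Cg(x^k).\tag{3}$$

A run *converges to a rule* if $x^k\to0$ in the coordinates of its rule tree. In that case, with probability tending to one, the randomized algorithm decides every comparison as the rule does.

## 4. Rate of Convergence

### 4.1. A Bound for All Instances and Starting Points

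Let $V_n=(n^3-n)/12$.

**Theorem 1.** *For every general objective and every starting point,*
$$\limsup_{k\to\infty}\ \eta k\,\bigl(E_\infty-E(v^k)\bigr)\le V_n .$$

The theorem does not assume that the iterates converge or that the stationary points are isolated. It rests on the following inequality. This is a variant, in logarithmic coordinates, of an inequality of Bochnak and Łojasiewicz (1971). Its important feature is that the leading coefficient is arbitrarily close to one for every $\varphi$.

**Lemma 2.** *Let $x^*\in[0,\infty)^{n-1}$ and $\delta>0$. For all positive $x$ sufficiently near $x^*$,*
$$|\varphi(x)-\varphi(x^*)|\le(1+\delta)\sum_{l\in Z}|g_l(x)|+\delta\sum_{l\in I}|g_l(x)| .$$

As an illustration, the tablet study of Kohli et al. (2019) has 20 scores. With $\eta=1/N$, the expected hit rate $E/N$ comes within $(665+o(1))/k$ of its limit, whatever the respondents chose. The study's special coding of ordered attributes is covered, because the objective in Theorem 1 is arbitrary and the Hessian bound in Lemma 1 uses only that $A$ and $B$ are disjoint.

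### 4.2. The Exact Rate at a Stable Rule

Consider a lexicographic instance and a rule tree $\mathcal T$. For an edge $l$ from $i$ to $j$, let
$$\Delta_l=-\frac{\partial\varphi}{\partial x_l}(0)=\sum c_r\bigl(\mathbf 1\{i\in A\}-\mathbf 1\{j\in A\}\bigr).$$
The sum is over comparisons whose support contains $j$ and has $i$ as its first level. Thus $\Delta_l$ is the weight lost if $j$ decides these comparisons in place of $i$. The rule is *stable* if every $\Delta_l$ is positive. For $t=1$, this means that every exchange of adjacent levels lowers $z$.

Define
$$V(\mathcal T)=\min\bigl\{|\nu|^2:\ \nu_i-\nu_j\ge1\text{ for every edge from }i\text{ to }j\bigr\},\tag{4}$$
and let $\nu^*$ be the unique minimizer.

**Theorem 2.** *Let $\mathcal T$ be a stable rule.*

*(a) A nonempty open set of starting points gives runs that converge to $\mathcal T$.*

*(b) Every run that converges to $\mathcal T$ satisfies*
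$$\eta k\,\bigl(E_\infty-E(v^k)\bigr)\to V(\mathcal T)\qquad\text{and}\qquad v^k/\log k\to\nu^* .$$

*(c) If $t=1$, then $V(\mathcal T)=V_n$. On such a run, the edge between positions $l$ and $l+1$ satisfies*
$$\Delta_l\,x_l^k\sim\frac{l(n-l)}{2\eta k}.$$

The instance with $t=1$ and comparisons $(\{j\},\{j+1\})$, $1\le j<n$, has a stable rule. Hence the constant in Theorem 1 is attained for every $n\ge2$.

Part (c) shows where the remaining error lies. The expected loss from a mistake at position $l$ is proportional to $l(n-l)$, regardless of the data. Stronger evidence for a pair makes a mistake rarer and more costly by the same factor.

With several attributes the constant can be smaller. Consider two attributes with three levels each, and the sequence $(a_1,a_2,a_3,b_1,b_2,b_3)$. Its tree is the path $a_1,a_2,b_1,b_2$, with $a_3$ attached to $a_2$ and $b_3$ attached to $b_2$. Then $\nu^*=(2,1,0,0,-1,-2)$ and $V(\mathcal T)=10$, whereas $V_6=17.5$.

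A stable rule can be far from optimal. With $t=1$, give $(\{1\},\{2\})$ and $(\{2\},\{3\})$ unit weight, and give $(\{3\},\{1\})$ a large weight $W$. The sequence $(1,2,3)$ is stable and has value $2$. The optimal value is $W+1$.

## 5. Limits of the Runs

### 5.1. Convergence to a Single Rule

We use the following identity to show that mixed limits are unstable.

**Lemma 3.** *For every general objective,*
$$\sum_{j=1}^n e^{-v_j}\left(\frac{\partial^2E}{\partial v_j^2}-\frac{\partial E}{\partial v_j}\right)=0 .$$

The identity restates a fact from population genetics: Plackett–Luce probabilities give the order of extinction of alleles in the neutral Wright–Fisher diffusion (see Baxter et al. 2007). We include a direct proof.

Call a comparison *short* if its alternatives differ on at most two attributes.

**Theorem 3.** *Fix the attributes, and fix the weights of all comparisons that are not short. For Lebesgue-almost every choice of weights on the short comparisons, the following holds for each admissible $\eta$. From almost every starting point, the run converges to a rule. If $t=1$, this rule is stable.*

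An analyst can meet the condition with probability one by adding a small, independent, uniformly distributed weight to each of the $O(n^4)$ short comparisons. If the original weights are integers and the added weights total less than one, every optimal rule for the perturbed data is optimal for the original data.

Theorems 2 and 3 give the following result.

**Corollary 1.** *In the linear ordering problem, for almost all weights and almost all starting points, $E_\infty-E(v^k)\sim(n^3-n)/(12\eta k)$.*

### 5.2. A Saddle That Attracts an Open Set

Theorem 3 does not extend to all weights. Let $t=1$ and $n=7$, and compare each pair of levels once. Level 1 is preferred to 2, level 2 to 3, and level 3 to 1. In every other pair, the smaller index is preferred. Then $N=21$, and the optimal value is $20$.

**Theorem 4.** *In this instance, for each admissible $\eta$, there is a nonempty open set of starting points from which $p_{v^k}$ converges to the uniform distribution on the six sequences that end with $(4,5,6,7)$. On these runs, $E_\infty=19.5$.*

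The limit is a saddle. Giving the first three levels the scores $(a,0,-a)$, with the others still infinitely far below, changes the value by $a^3/8+O(a^5)$.

The saddle attracts because levels 4 to 7 push the first three upward, and push hardest on whichever is lowest. This equalizing force has order $1/k$. It overcomes the force of the cycle, which is quadratic in the differences among the first three scores.

## 6. Conclusion

Gradient ascent on the randomized formulation of lexicographic inference approaches its limiting value at an asymptotic rate governed by the number of levels and the step size alone. At a stable rule, the exact rate is determined by the shape of the rule. For almost all weights and starting points, the randomized algorithm commits to a single rule.

Three questions remain. We have not bounded the number of steps before the asymptotic rate takes hold, which depends on the instance and the starting point. For $t\ge2$, Theorem 3 does not assert that the limiting rule is stable, and we have only the bound of Theorem 1 at other limits. Finally, our results do not cover sampled gradients or the quasi-Newton method used by Kohli et al. (2019).

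## Appendix A. Proofs of Theorems and Lemmas

**Proof of Lemma 1.** In both cases, $E$ is a polynomial in ratios $w_j/w(M)$ with $j\in M$. The set $M$ is arbitrary in the first case and is a support in the second. We claim that the first member $i$ of $M$ in $s$ is an ancestor of all its other members.

This is clear for a path. For a rule tree, $i$ is nonterminal, because $M$ contains another level of its attribute. The other nonterminal members of $M$ follow $i$ on the path. A terminal member is accompanied in $M$ by another level of its attribute, and its parent is that level or a later one. This proves the claim.

Dividing by $w_i$ expresses $w_j/w(M)$ as a monomial in $x$ divided by one plus a sum of nonconstant monomials. The ratio has no pole on the orthant, and it equals $\mathbf 1\{j=i\}$ at $x=0$. This proves the statements about $\varphi$. Every $v$ has $x\in(0,1]^{n-1}$ for the path of a sequence that sorts $v$. By (1) and compactness, the gradient and Hessian of $E$ are bounded.

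For one comparison with support $M$, let $p=w(A)/w(M)$. Let $\pi_j=w_j/w(M)$ on $M$, and $\pi_j=0$ elsewhere. The gradient $\gamma$ of $p$ has entries $\gamma_j=\pi_j(\mathbf 1\{j\in A\}-p)$, and the Hessian is $\operatorname{diag}(\gamma)-\gamma\pi^\top-\pi\gamma^\top$. The positive entries of $\gamma$ sum to $p(1-p)\le1/4$, as do the absolute values of its negative entries. The norm of the Hessian is therefore at most $1/4+2/\sqrt8<0.96$. $\square$

**Proof of Lemma 2.** Suppose that the statement is false. Then $x^*$ lies in the closure of the semialgebraic set $X$ of positive points that violate the inequality. The curve selection lemma (Bochnak et al. 1998) states that there is then a real analytic curve $\gamma$ with $\gamma(0)=x^*$ and $\gamma(\tau)\in X$ for small $\tau>0$.

Let $\psi(\tau)=\varphi(\gamma(\tau))-\varphi(x^*)$. This function is nonzero for small $\tau>0$, so it vanishes at zero to a finite order $m\ge1$. By the chain rule,
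$$\frac{\tau\psi'(\tau)}{\psi(\tau)}=\sum_l\frac{\tau\gamma_l'(\tau)}{\gamma_l(\tau)}\cdot\frac{g_l(\gamma(\tau))}{\psi(\tau)} .$$
The left side tends to $m$ as $\tau\downarrow0$. There are three kinds of terms on the right.

(1) If $l\in I$, the first factor tends to zero and the second is at most $1/\delta$ in absolute value. The term tends to zero.

(2) If $l\in Z$ and $\gamma_l$ vanishes to order $a_l>m$, the first factor tends to $a_l$. Also $g_l=O(\gamma_l)=o(\psi)$. The term again tends to zero.

(3) For the remaining $l\in Z$, the first factor tends to $a_l\le m$. By the definition of $X$, the absolute values of the second factors sum to at most $1/(1+\delta)$.

Thus $m\le m/(1+\delta)$, a contradiction. $\square$

**Proof of Theorem 1.** Let $\rho_k=E_\infty-E(v^k)$. If some $\rho_k$ is zero, so are all later ones. Assume that all are positive. Because
$$\frac1{\rho_{k+1}}-\frac1{\rho_k}\ge\frac{\rho_k-\rho_{k+1}}{\rho_k^2},$$
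it suffices to prove that
$$\liminf_{k\to\infty}\frac{\rho_k-\rho_{k+1}}{\rho_k^2}\ge\frac{\eta}{V_n}.\tag{5}$$

Take a subsequence along which the lower limit is attained. Refine it so that one sequence, say $(1,\dots,n)$, sorts every $v^k$, and so that $x^k\to x^*\in[0,1]^{n-1}$ in the coordinates of its path. Then $\varphi(x^*)=E_\infty$. All limits below are along this subsequence.

Write $G=\nabla E(v^k)=G'+G''$, where $G'$ is the orthogonal projection of $G$ on the vectors that are constant on the blocks of $x^*$. The entries of $G$ sum to zero, as do those of $G'$.

Since $G\to0$, the Hessian tends to $H^*$ uniformly on the segment from $v^k$ to $v^{k+1}$. We have $H^*G'=0$ and $\eta\|H^*\|<1$. Taylor's theorem therefore gives
$$\rho_k-\rho_{k+1}=\eta|G|^2+\tfrac{\eta^2}{2}\,G''^{\top}H^*G''+o(|G|^2)\ge(1-o(1))\,\eta\left(|G'|^2+\tfrac12|G''|^2\right).\tag{6}$$

Let edge $l$ join levels $l$ and $l+1$. For a set $Y$ of edges, (1) gives $\sum_{l\in Y}|g_l|=G\cdot\nu$, where
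$$\nu_j=\sum_{l\in Y,\ l<j}\operatorname{sign}(g_l).$$
Consecutive entries of $\nu$ differ by at most one. If $\bar\nu$ is their mean, then
$$\sum_j(\nu_j-\bar\nu)^2=\frac1n\sum_{i<j}(\nu_i-\nu_j)^2\le\frac1n\sum_{i<j}(j-i)^2=V_n .$$
Hence $\sum_{l\in I}|g_l|\le\sqrt{V_n}\,|G|$. When $Y=Z$, the vector $\nu$ is constant on blocks, and so $\sum_{l\in Z}|g_l|\le\sqrt{V_n}\,|G'|$.

For any $\delta>0$ and all large $k$, Lemma 2 now gives
$$\rho_k\le\sqrt{V_n}\,\bigl((1+2\delta)|G'|+\delta|G''|\bigr).$$
By the Cauchy–Schwarz inequality,
$$\rho_k^2\le V_n\bigl((1+2\delta)^2+2\delta^2\bigr)\left(|G'|^2+\tfrac12|G''|^2\right).$$
Combining this with (6) and letting $\delta\to0$ proves (5). $\square$

**Proof of Theorem 2.** (a) Choose $a,b>0$ so that every partial derivative of $\varphi$ is at most $-b$ on $[0,a]^{n-1}$. On this cube, $\varphi(x)\le\varphi(0)-b\sum_lx_l$. Since the gradient of $E$ is bounded, one step multiplies each $x_l$ by at most some constant $\Gamma\ge1$. Let
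$$U=\{x\in(0,a)^{n-1}:\ \varphi(x)>\varphi(0)-ab/\Gamma\}.$$
This set is open and nonempty, and each of its points has $x_l<a/\Gamma$ for all $l$. A step from $U$ therefore remains in the cube. It does not lower $\varphi$, so it remains in $U$. On $U$ we have $|g_l|\ge bx_l$. Since $g(x^k)\to0$, it follows that $x^k\to0$.

(b) The optimality conditions for (4) provide a vector $q^*\ge0$ with
$$\nu^*=-D^\top q^*,\qquad Cq^*\ge\mathbf 1,\qquad q^*\cdot(Cq^*-\mathbf 1)=0 .$$
In particular, $V(\mathcal T)=q^*\cdot Cq^*=\sum_lq^*_l$.

Put $q_l^k=\eta k\Delta_lx_l^k$. Since $x^k\to0$, we have $|q^k|/k\to0$ and $\eta k\,g_l(x^k)=-q_l^k(1+o(1))$. Taking logarithms coordinatewise and using (3),
$$\sigma^k:=\log q^{k+1}-\log q^k=\frac1k\Bigl(\mathbf 1-Cq^k+o(1+|q^k|)\Bigr),$$
and $\sigma^k\to0$. This is a perturbed Lotka–Volterra system. We use the Lyapunov function of Goh (1977),
$$W(q)=\sum_l\bigl(q_l-q_l^*-q_l^*\log(q_l/q_l^*)\bigr),$$
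omitting the logarithmic term when $q^*_l=0$. The function $W$ is nonnegative, and $W(q)\to0$ if and only if $q\to q^*$.

Expanding the exponential gives
$$W(q^{k+1})-W(q^k)=(q^k-q^*)\cdot\sigma^k+O(|q^k||\sigma^k|^2).$$
Because $|q^k|/k\to0$, the error term is $o(1+|q^k|^2)/k$. The optimality conditions imply that, for $q\ge0$,
$$(q-q^*)\cdot(\mathbf 1-Cq)=-(q-q^*)\cdot C(q-q^*)+q\cdot(\mathbf 1-Cq^*)\le-\lambda|q-q^*|^2,$$
where $\lambda>0$ is the smallest eigenvalue of $C$. Thus, for large $k$,
$$k\bigl(W(q^{k+1})-W(q^k)\bigr)\le-\tfrac\lambda2|q^k-q^*|^2+o(1).$$

Fix $\varepsilon>0$. For large $k$, whenever $W\ge\varepsilon$, it falls by at least a positive constant times $1/k$. Otherwise it rises by at most $o(1/k)$. Since $\sum1/k$ diverges, $\limsup W(q^k)\le\varepsilon$. Hence $q^k\to q^*$.

It follows that
$$\eta k\bigl(\varphi(0)-\varphi(x^k)\bigr)=(1+o(1))\sum_lq_l^k\to V(\mathcal T).$$
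Also $k(v^{k+1}-v^k)=\eta kD^\top g(x^k)\to\nu^*$. Summing over $k$ gives $v^k/\log k\to\nu^*$.

(c) For a path, $C$ has $2$ on its diagonal and $-1$ in the adjacent positions. The positive vector $q^*_l=l(n-l)/2$ satisfies $Cq^*=\mathbf 1$, and its entries sum to $V_n$. The claim follows from $q^k\to q^*$. $\square$

**Proof of Lemma 3.** Since $f'(u)=(e^{-u}-1)f(u)$, we have
$$e^{-v}(\partial_v^2-\partial_v)f(u-v)=\partial_u\bigl[e^{-u}f(u-v)\bigr].$$
The probability $p_v(s)$ is the integral of $\prod_jf(u_j-v_j)$ over the cone $u_{j_1}>\dots>u_{j_n}$. Applying the operator in the lemma gives the integral, over this cone, of the divergence of the vector field
$$(e^{-u_1},\dots,e^{-u_n})\prod_jf(u_j-v_j).$$
The field decays exponentially, together with its derivatives, and it is tangent to every hyperplane $u_i=u_j$. By the divergence theorem, the integral is zero. Summing over $s$ with coefficients $z(s)$ completes the proof. $\square$

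**Proof of Theorem 3.** Let $c\in\mathbb R^m$ be the vector of weights of the short comparisons. The proof has five steps.

*Step 1. For almost every $c$, each stationary point of each rule tree with $I\neq\emptyset$ has $K_{II}$ nonsingular.*

Fix a rule tree and a nonempty set $I$. Consider the face on which $x_l>0$ exactly for $l\in I$, with coordinates $y_I$. On this face, $g_I$ is the gradient of $\varphi$ and $K_{II}$ is its Hessian. The vector $g_I$ is affine in $c$. The columns of $\partial g_I/\partial c$ are the gradients of the probabilities of explaining the short comparisons. We bound the rank of this matrix.

For a nonterminal level $i$, let $i'$ be the terminal level of its attribute. At a point of the face, let $J$ be the set of nonterminal $i$ such that $i'$ is in the same block as $i$ and $w_{i'}=w_i$. The equations $v_i=v_{i'}$, $i\in J$, are linearly independent. Thus the points with a given $J$ form a set of dimension at most $|I|-|J|$.

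Represent a tangent direction by $h\in\mathbb R^n$, modulo vectors that are constant on blocks. Suppose that every short comparison has derivative zero in direction $h$. Comparisons on one attribute show that $h_i=h_j$ whenever $i$ and $j$ share both an attribute and a block.

Next consider an edge in $I$ from $i$ to $j$, where $i$ and $j$ belong to different attributes. Both are nonterminal. Let $M=\{i,i',j,j'\}$. The probabilities of explaining $(\{i,j\},\{i',j'\})$ and $(\{i,j'\},\{i',j\})$ sum to $1+(w_i-w_{i'})/w(M)$. On the face, any member of $M$ outside the block of $i$ has relative weight zero. The derivative of this sum in direction $h$ is
$$\frac{(w_i-w_{i'})(w_j+w_{j'})}{w(M)^2}\,(h_i-h_j).$$
Hence $h_i=h_j$ unless $i\in J$. Exchanging the roles of the two attributes shows that $h_i=h_j$ unless $j\in J$.

Thus $h$ can change across an edge of $I$ only if both ends belong to $J$. Such edges lie on a path, so there are at most $|J|-1$ of them when $J\ne\emptyset$. The rank of $\partial g_I/\partial c$ is therefore $|I|$ if $J=\emptyset$, and at least $|I|-|J|+1$ otherwise.

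For a fixed $J\ne\emptyset$, the pairs $(x,c)$ with $g_I=0$ form a semialgebraic set of dimension at most
$$(|I|-|J|)+m-(|I|-|J|+1)=m-1 .$$
Its projection on the space of weights has measure zero.

On the open set where $J=\emptyset$, the map $(y_I,c)\mapsto g_I$ is a submersion. The parametric transversality theorem (Guillemin and Pollack 1974) then states that, for almost every $c$, zero is a regular value of $y_I\mapsto g_I$ on this set. There are finitely many trees and faces, so Step 1 follows.

Fix such a $c$. Stationary points are isolated within each face, so there are countably many of them.

*Step 2. Every run converges to a stationary point of some rule tree.*

Let $\pi(v)$ list the ratios $w_j/w(M)$ for all supports $M$ and all $j\in M$. By the proof of Lemma 1, $\pi$ extends continuously to the closed orthant of every rule tree. The sequence $\pi(v^k)$ is bounded and its increments tend to zero. Its set of limit points is therefore connected.

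Any subsequence can be refined so that one sequence sorts all its members, and so that $x^k\to x^*\in[0,1]^{n-1}$ in the corresponding rule tree. By (1), $x^*$ is stationary. Thus $\pi(v^k)$ has countably many limit points. A countable connected subset of Euclidean space is a single point, so $\pi(v^k)\to\pi(x^*)$ for one such tree and point.

For each edge from $i$ to $j$ in this tree, some support contains $j$ and has $i$ as its first level. Take $\{i,j\}$ if the two levels share an attribute, and $\{i,i',j,j'\}$ otherwise. Then $x_l$ is the quotient of two entries of $\pi$, and the denominator is positive at $x^*$. Hence $x^k\to x^*$ along the whole run.

*Step 3. If $x^*\ne0$ is stationary, then $H^*$ has a positive eigenvalue.*

Let $d_j$ be the number of edges of $Z$ between the root and level $j$. Put
$$\widetilde E(v)=\lim_{\tau\to\infty}E(v-\tau d).$$
This is the restriction of $\varphi$ to the face of $x^*$. It is also the expected value of a general objective: regroup a sequence by increasing $d_j$, preserve the order within each group, and apply $z$. Thus Lemma 3 applies to $\widetilde E$.

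At a point $v$ with $x_I(v)=x_I^*$, the gradient of $\widetilde E$ is zero and its Hessian is $H^*$. Therefore $\sum_je^{-v_j}H^*_{jj}=0$. If $K_{II}$ were negative definite, (2) would make every term nonpositive and some term negative. So $K_{II}$ is not negative definite. Being nonsingular, it has a positive eigenvalue. Since $D_I$ has full row rank, so does $H^*$.

*Step 4. The runs that converge to a given stationary $x^*\ne0$ start in a null set.*

Let $P$ project on the span of the eigenvectors of $H^*$ with positive eigenvalues, and let $Q=\mathrm{Id}-P$. Choose $\theta>0$ so that each positive eigenvalue of $\eta H^*$ is at least $4\theta$. Let
$$U=\{v:\ |x_l(v)-x_l^*|\le a\text{ for all }l\}.$$
Take $a<\min_{l\in I}x^*_l$ small enough that $\eta\|\nabla^2E-H^*\|\le\theta$ on $U$. The set $U$ is closed and convex. By (2), $Pv$ depends only on $D_Iv$, so it is bounded on $U$.

Suppose that two runs remain in $U$, and let $h^k$ be their difference. Then
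$$h^{k+1}=(\mathrm{Id}+\eta H^*)h^k+\zeta^k,\qquad|\zeta^k|\le\theta|h^k| .$$
On the range of $Q$, the eigenvalues of $\mathrm{Id}+\eta H^*$ lie in $(0,1]$. If $|Qh^k|\le|Ph^k|$, it follows that
$$|Ph^{k+1}|\ge(1+2\theta)|Ph^k|\ge|Qh^{k+1}| .$$
If $h^0$ were a nonzero vector in the range of $P$, then $|Ph^k|$ would grow without bound, which is impossible.

Thus the closed set of points whose runs remain in $U$ meets each translate of the range of $P$ at most once. By Fubini's theorem, it is null. Since $\eta L<1$, the map $v\mapsto v+\eta\nabla E(v)$ has a Lipschitz inverse, so preimages of null sets are null. Every run that converges to $x^*$ eventually remains in $U$. This proves Step 4.

There are countably many stationary points. Hence almost every run converges to $x^*=0$ in some rule tree.

*Step 5. If $t=1$, the limit is stable.*

Each $\Delta_l$ is the difference between the weights of two opposite comparisons, so it is nonzero for almost every $c$. Along a run that converges to a path, all consecutive gaps between scores tend to infinity, while the sum of the scores is constant. The sum of the scores below edge $l$ therefore tends to $-\infty$. By (1), its increment is $\eta g_l(x^k)$, which eventually has the sign of $-\Delta_l$. Hence $\Delta_l>0$. $\square$

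**Proof of Theorem 4.** Let $\kappa(u)=e^u/(1+e^u)^2$. A comparison that prefers $i$ to $j$ contributes $\kappa(v_i-v_j)$ to $\partial E/\partial v_i$ and the negative of this to $\partial E/\partial v_j$. The function $\kappa$ is even and has bounded derivatives. As $u\to\infty$, both $\kappa(u)$ and $-\kappa'(u)$ are asymptotic to $e^{-u}$.

Let $\mu$ be the mean of $v_1,v_2,v_3$, and put
$$h=(v_1-\mu,\ v_2-\mu,\ v_3-\mu),\qquad d=(\mu-v_4,\ v_4-v_5,\ v_5-v_6,\ v_6-v_7).$$
At time $k$, put $q_l=\eta ke^{-d_l}$. Define
$$\Lambda=\begin{pmatrix}4&-1&0&0\\-3&2&-1&0\\0&-1&2&-1\\0&0&-1&2\end{pmatrix},\qquad q^*=\tfrac17(10,\,33,\,29,\,18)^\top,$$
so that $\Lambda q^*=\mathbf 1$. Let $\Omega_k$ be the set of score vectors with
$$0.9\,q^*\le q\le1.1\,q^*\qquad\text{and}\qquad|h|\le\varepsilon/k,$$
where $\varepsilon>0$ is chosen below. We show that one step maps $\Omega_k$ into $\Omega_{k+1}$ for all large $k$. All estimates are uniform on $\Omega_k$, and a superscript $+$ denotes the value after the step.

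Regard $\{1,2,3\},\{4\},\{5\},\{6\},\{7\}$ as five groups. The contributions of the cycle cancel in $\mu$. A comparison between groups $l$ and $l+1$ has $\eta\kappa=(q_l+o(1))/k$. Comparisons between more distant groups contribute $O(k^{-2})$. Hence
$$\log q^+=\log q+\frac1k\bigl(\mathbf 1-\Lambda q+o(1)\bigr).$$

The off-diagonal entries of $\Lambda$ are nonpositive. For large $k$, the map $\log q\mapsto\log q+(\mathbf 1-\Lambda q)/k$ therefore preserves the coordinatewise order on the box. It lowers each coordinate of the upper corner by $0.1/k$, and raises each coordinate of the lower corner by $0.1/k$. These margins absorb the error term, so $0.9\,q^*\le q^+\le1.1\,q^*$.

For $i\le3$, the cycle contributes $\kappa(h_i-h_{i+1})-\kappa(h_{i-1}-h_i)$, with indices modulo three. This is $O(|h|^2)$ because $\kappa$ is even. The other comparisons contribute $\Phi(\mu+h_i)$, where $\Phi(u)=\sum_{j\ge4}\kappa(u-v_j)$ and $\eta\Phi'(\mu)=-(q_1+o(1))/k$. Subtracting the mean gives
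$$h^+=\Bigl(1-\frac{q_1+o(1)}{k}\Bigr)h+O(|h|^2),$$
where the constant in the last term depends only on $\eta$.

Choose $\varepsilon$ so that the last term has norm at most $0.1|h|/k$. Since $q_1\ge9/7$, for large $k$ we obtain
$$|h^+|\le(1-1.1/k)\,|h|\le\frac{\varepsilon}{k+1}.$$

Thus $\Omega_k$ is mapped into $\Omega_{k+1}$ for all $k\ge k_0$. The iteration does not depend on $k$, so we may start it at any point in the nonempty interior of $\Omega_{k_0}$. Then $h\to0$ and every $d_l\to\infty$, which gives the stated limiting distribution. In the limit, the 18 comparisons outside the cycle are explained with probability one, and each of the other three with probability $1/2$. Hence $E_\infty=19.5$. $\square$
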